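# The Price of Trusting Decision Predictions under Bandit Feedback: Tight Frontiers for Dynamic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online convex optimization with untrusted predictions of the per-round minimizers, when the learner sees only one function value per round. With full information, a learner can have almost no regret under perfect predictions at no cost in robustness. The bandit case was open. We determine its consistency–robustness frontier up to factors polynomial in the dimension $d$ and in $\log T$.

For any budget $C\ge1$, we give a polynomial-time algorithm that, with high probability, never falls more than $C$ behind the predictions. Against an oblivious adversary its dynamic regret is also
$$\tilde O\big(d^3T/C+d^{3/2}\sqrt T+d\,P_T^{1/3}T^{2/3}\big).$$
It knows neither the path length $P_T$ nor the prediction error. In fixed dimension, all three terms are necessary for any learner whose regret under perfect predictions is at most $C$. Against an adaptive adversary the frontier has one further term, $T\sqrt{P_T/C}$, which we also prove tight.

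## 1 Introduction

In online convex optimization (OCO) with decision predictions, the learner receives a guess $\tilde x_t$ of the minimizer of the next loss. It should have small dynamic regret when the guesses are right (*consistency*) and keep a worst-case guarantee when they are wrong (*robustness*). W. Zhang, in *Dynamic Regret with Untrusted Decision Predictions via Heterogeneous Expert Aggregation*, obtains $O(\log\log T)$ consistency together with $O(\sqrt{T(1+P_T)})$ robustness. That method evaluates each loss at the decisions of all its experts, and the paper leaves bandit feedback open.

Under bandit feedback the two goals conflict. The learner can test a prediction only by deviating from it, which is costly exactly when the prediction is right. For a fixed comparator in multi-armed bandits, consistency $C$ is known to cost regret of order $T/C$ (Lattimore, 2015). A changing environment appears much worse. Restarting a cautious learner on each of $S$ segments divides its budget $S$ ways and costs $ST/C$.

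We show that this repeated payment is unavoidable against an adaptive adversary. Against an oblivious adversary, the price $T/C$ is paid only once, however much the environment changes. Table 1 gives the rates.

**Table 1.** Dynamic regret in fixed dimension. All rates are capped at $T$.

| Method | Feedback | Perfect predictions | Arbitrary predictions | Needs $P_T$ |
|---|---|---|---|---|
| W. Zhang | full | $O(\log\log T)$ | $O(\sqrt{T(1+P_T)})$ | no |
| Zhao et al. (2021) | bandit | – | $O(T^{3/4}\sqrt{1+P_T})$ | no |
| Liu et al. (2025) | bandit | – | $\tilde O(\sqrt T+P_T^{1/3}T^{2/3})$ | yes |
| Theorems 1, 3 (oblivious) | bandit | $C$ | $\tilde\Theta(T/C+\sqrt T+P_T^{1/3}T^{2/3})$ | no |
| Theorems 2, 4 (adaptive) | bandit | $C$ | the same, plus $\tilde\Theta(T\sqrt{P_T/C})$ | yes |

For example, take $P_T=1$, where the best prediction-free rate is $T^{2/3}$. Against an oblivious adversary, a learner can keep that rate and have regret $T^{1/3}$ under perfect predictions. Against an adaptive adversary, keeping that rate forces regret of order $T^{2/3}$ even under perfect predictions.

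The paper makes three contributions.

- **An optimal algorithm for oblivious adversaries.** It stays within $C$ of the predictions at all times. Its regret is $\tilde O(d^3T/C+d^{3/2}\sqrt{ST})$ against every comparator with $S$ pieces, for all $S$ at once. It is a polynomial-time, black-box reduction to static bandit convex optimization.
- **Matching lower bounds.** These hold in one dimension with exact function values. In particular, $O(\log\log T)$ consistency forces regret $\Omega(T/\log\log T)$ even when $P_T=0$, so the full-information guarantee cannot be carried over.
- **The frontier for adaptive adversaries.** The lower bound builds an environment in which the predictions are often wrong, yet the learner's observations have exactly the law they would have in an environment where the predictions are perfect.

## 2 Related Work

### 2.1 Dynamic Regret in Bandit Convex Optimization

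Static regret with one function value per round was studied by Flaxman et al. (2005) and Bubeck et al. (2017). We use the $\tilde O(d^{3/2}\sqrt T)$ algorithm of Bakhtiari et al. (2026) as a subroutine.

Zhao et al. (2021) gave parameter-free dynamic regret bounds. Liu et al. (2025) obtained $\tilde O(d^{5/2}\sqrt{ST})$ and $\tilde O(d^{5/3}P_T^{1/3}T^{2/3})$ with an algorithm that must know $S$ or $P_T$ and does not run in polynomial time. Their polynomial-time method has switching regret $\tilde O(\sqrt d\,S^{1/4}T^{3/4})$ for general convex losses. None of these methods uses decision predictions.

### 2.2 Predictions and Baselines

Consistency and robustness come from learning-augmented algorithms (Lykouris & Vassilvitskii, 2021). Wang et al. (2026) study bandit convex optimization with predictions of gradients.

Unequal guarantees against a baseline and against fixed comparators appear in Even-Dar et al. (2008), Lattimore (2015) and Wu et al. (2016). Our chains adapt the phased aggression of Even-Dar et al., in which earlier gains pay for larger deviations. Our $T/C$ lower bound adapts Lattimore's change-of-measure argument. These works do not treat changing comparators.

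### 2.3 Aggregation under Unknown Non-Stationarity

Experts on dyadic intervals are due to Daniely et al. (2015). Randomly scheduled tests at many scales were used in stochastic problems by Auer et al. (2019) and Wei & Luo (2021). Marinov & Zimmert (2021) showed that an adaptive adversary prevents optimal adaptation to an unknown number of switches.

The closest technique we know is that of M. Zhang (2026), cited here from memory, for multi-armed bandits with an oblivious adversary. There, interval subroutines with random learning rates try to improve on a main learner, and their accumulated improvement triggers a doubling. Our scouts and stages use this idea. We add an anytime guarantee against a baseline with budgets far below $\sqrt T$, the additive price $T/C$, and a construction that needs only a black-box static algorithm.

## 3 Problem Setup

In round $t\in[T]$ the adversary fixes a loss $f_t$ and a prediction $\tilde x_t\in\mathcal K$. The learner sees $\tilde x_t$, plays $x_t\in\mathcal K$, and observes only a number $y_t\in[0,1]$ with conditional mean $f_t(x_t)$. Our upper bounds allow any such noise. Our lower bounds use exact feedback, $y_t=f_t(x_t)$.

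An *oblivious* adversary fixes in advance the losses, the predictions, and the law of each $y_t$ given $x_t$. An *adaptive* adversary may base these on earlier actions and observations.

### 3.1 Assumptions

**Assumption 1.** $\mathcal K\subset\mathbb R^d$ is a convex body of diameter at most $1$.

**Assumption 2.** Each $f_t:\mathcal K\to[0,1]$ is convex and $1$-Lipschitz.

These are the usual OCO assumptions after rescaling, together with the bound on the range that is standard for bandits.

### 3.2 Performance Measure

Let $x_t^*$ minimize $f_t$, and define
$$\mathrm{DReg}_T=\sum_t[f_t(x_t)-f_t(x_t^*)],\qquad P_T=\sum_{t<T}\|x_{t+1}^*-x_t^*\|,\qquad \bar E_T=\sum_t\|\tilde x_t-x_t^*\|.$$
For sequences $u,v$ in $\mathcal K$ and a set of rounds $J$, write
$$\Delta_J(u,v)=\sum_{t\in J}[f_t(u_t)-f_t(v_t)].$$

A learner is *$C$-consistent* if $\mathbb E\,\mathrm{DReg}_T\le C$ whenever $\bar E_T=0$. A run is *$C$-safe* if $\Delta_{[t]}(x,\tilde x)\le C$ for every $t\le T$. A safe run has $\mathrm{DReg}_T\le\bar E_T+C$. Our upper bounds provide safety, while our lower bounds assume only consistency.

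A *rule* is either the prediction sequence or a constant sequence in $\mathcal K$. A comparator has *$S$ pieces* if $[T]$ splits into at most $S$ intervals, on each of which it follows one rule. Such a comparator may trust the predictions in some periods and ignore them in others.

## 4 Algorithms

Fix $C\in[1,T]$ and $\delta\in(0,1/2)$. Set
$$L=\lceil c_0\ln(2dT/\delta)\rceil,\qquad a=c_1d^3L^{12},$$
where $c_0$ and $c_1$ are sufficiently large absolute constants. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $L$.

### 4.1 Base Experts

We use the following result.

**Fact 1** (Bakhtiari et al., 2026, main theorem with its affine preprocessing). *For a convex body in $\mathbb R^k$, a horizon $m$ and $\delta'\in(0,1/2)$, there is a bandit algorithm $\mathcal A$ with the following guarantee. Let the losses be convex, take values in $[0,1]$, and be chosen adaptively without access to the current round's randomness. Let the observation noise $\xi$ conditionally satisfy $\mathbb E\xi=0$ and $\mathbb Ee^{\xi^2}\le2$. Then, with probability at least $1-\delta'$, the realized regret against the best fixed action is*
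$$O\big(k^{3/2}\sqrt{\log(ek)}\,\log^5(km/\delta')\sqrt m\big).$$
*Given a separation oracle and inner and outer ball bounds, $\mathcal A$ runs in polynomial time.*

Observations in $[0,1]$ satisfy this noise condition.

**Lifting.** Let $r_t\in\mathcal K$ be a *reference* point known at the start of round $t$. Define
$$\mathcal K^+=\{(\alpha,\alpha',v):\ \alpha,\alpha'\ge0,\ \alpha+\alpha'\le1,\ v\in(1-\alpha-\alpha')\mathcal K\}\subset\mathbb R^{d+2}.$$
The action $(\alpha,\alpha',v)$ stands for the point $\alpha r_t+\alpha'\tilde x_t+v\in\mathcal K$. This map is affine, so the induced loss on $\mathcal K^+$ is convex. The reference and every rule are now fixed actions.

**Probes.** A probe has a length $n\le T$, a rate $\pi\in[1/n,1]$ and a *stake* $s=\sqrt{a\pi n}$. It lives for at most $n$ consecutive rounds. It runs a fresh copy of $\mathcal A$ on $\mathcal K^+$, with horizon $m=\lceil3L\pi n\rceil$ and $\delta'=e^{-L}/m$.

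The probe's *proposal* $z_t$ is the point represented in round $t$ by the copy's pending action. If the copy has used up its horizon, then $z_t=r_t$.

Once $r_t$ is fixed, the round is made a *trial* of the probe with probability $\pi$. In a trial the learner plays $z_t$, and the copy receives $y_t$ and draws its next action. A *controlled* probe also has *control* rounds, which occur with probability $\pi$ and are disjoint from its trials. In these the learner plays $r_t$.

The probe's *gain* and its observable *score* are
$$\Gamma=\sum_{\text{trials}}[f_t(r_t)-f_t(z_t)],\qquad Z=\sum_{\text{controls}}y_t-\sum_{\text{trials}}y_t .$$

**Chains.** A chain occupies an interval $I$ of length $n$. It has an initial stake $s_I\le\bar s_n$, where $\bar s_n=\sqrt{an/(8L)}$.

If $s_I<a$, the chain does nothing. Otherwise it starts a controlled probe of length $n$ and stake $s_I$, that is, of rate $s_I^2/(an)$. A probe of stake $s$ *succeeds* when its score reaches $4s$. The chain then earns *credit* $s$ and replaces the probe by a fresh one of length $n$ and stake $\min\{2s,\bar s_n\}$. The chain stops at the end of $I$. All its rates are at most $1/(8L)$.

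### 4.2 Meta-Algorithm

A *stage* has a starting round $\tau$ and a budget $B$. Put
$$\beta=\frac{B}{8L^2},\qquad n_B=\Big\lceil\frac{144aT^2}{B^2}\Big\rceil,\qquad w=3\sqrt{an_B}.$$

**Sentinels and scouts.** A *dyadic block* is an integer interval $(i2^j,(i+1)2^j]$. Every dyadic block $I\subseteq[\tau,T]$ of length $n$ carries two chains, a *sentinel* and a *scout*. Their initial stakes are
$$s_I^{\rm sent}=\min\Big\{\frac{\beta n}{T},\ \bar s_n\Big\},\qquad s_I^{\rm scout}=\min\Big\{\frac{\beta n}{TU_I},\ \beta,\ \bar s_n\Big\},$$
where the $U_I$ are independent and uniform on $(0,1)$. All chains use the same reference $r_t$.

**The reference.** If $n_B>T$, then $r_t=\tilde x_t$. Otherwise $r_t$ is the proposal of the *incumbent*. This is an uncontrolled probe of length $n_B$ and rate $1/2$, whose own reference is $\tilde x_t$.

The incumbent is restarted when it has lived $n_B$ rounds, or when the sentinels have earned credit at least $w$ since it started. The life of one incumbent is an *epoch*.

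**Sharing the rounds.** Each round is independently assigned to the incumbent with probability $1/2$, and is then its trial. It is assigned to each pair (chain type, dyadic length) with probability $1/(4L)$, and otherwise to nobody.

Suppose the selected pair has an active probe of rate $\pi$. The round becomes its trial with probability $4L\pi$ and its control with probability $4L\pi$. The learner plays $r_t$ in every round that is not a trial of a chain's probe.

Sentinels detect an incumbent that has become outdated. Scouts detect a budget that is too small. The two are kept separate so that the reference does not depend on the variables $U_I$.

### 4.3 The Complete Framework

**Variant I (oblivious adversary).**

1. Set $B=\min\{C,\sqrt{aT}\}$.
2. Run a fresh stage with budget $B$ until its scouts have earned total credit at least $6B$.
3. Double $B$ and return to step 2.

**Variant II (adaptive adversary).** Given a path-length bound $P\in[0,T]$, let
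$$n=\min\Big\{T,\ \Big\lceil T\sqrt{a/(CP)}+(\sqrt a\,T/P)^{2/3}\Big\rceil\Big\},$$
with $n=T$ if $P=0$. Split time into consecutive blocks of length $n$, the last possibly shorter. In each block use $r_t=\tilde x_t$, set $s=C/\lceil T/n\rceil$, and proceed as follows.

1. If $s<a$, follow the predictions for the whole block.
2. Otherwise, while $s<\sqrt{an/2}$, run a controlled probe of length $n$ and stake $s$ until it succeeds, and then double $s$.
3. Once $s\ge\sqrt{an/2}$, finish the block with an uncontrolled probe of length $n$ and rate $1$.

Both variants start polynomially many copies of $\mathcal A$. They therefore run in polynomial time under the oracle access of Fact 1.

## 5 Main Results

Section 5.1 analyzes probes, chains and stages. Section 5.2 gives the upper bounds and Section 5.3 the lower bounds. Appendix A proves the lemmas and Appendix B the theorems.

### 5.1 Key Lemmas

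**Lemma 1** (Probe). *Consider any probe of Variant I against an oblivious adversary, or of Variant II against an adaptive one. Given the history at its start, the following hold with probability $1-O(e^{-L})$, for every initial segment $J$ of its life and every rule $e$:*
$$\Gamma\ge-\frac s2,\qquad \pi\Delta_J(r,e)-\frac s2\ \le\ \Gamma\ \le\ \pi\Delta_J(r,z)+\frac s2. \tag{1}$$
*If the probe is controlled, then also $|Z-\Gamma|\le s/2$.*

**Lemma 2** (Chain). *Suppose all probes of a chain on $I$ satisfy the conclusion of Lemma 1. At every time, their total gain is at least the chain's credit minus $s_I$. If $Q_I$ is the final credit, then every rule $e$ satisfies*
$$\Delta_I(r,e)\le\frac{21a|I|}{s_I}+56L\,Q_I. \tag{2}$$

For the next two lemmas, the adversary is oblivious and $B\le T$. We condition on the history at the start of the stage, and we *extend* the stage to round $T$ by ignoring its stopping rule.

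Call the extended stage *good* if all its probes satisfy the conclusion of Lemma 1 and the initial stakes of its chains sum to at most $B/2$. Let $B_S=c_2L^{3/2}\sqrt{aST}$, for a large absolute constant $c_2$.

**Lemma 3** (Accounting). *The extended stage is good with probability $1-O(Te^{-L})$. Suppose it is good. Let $J$ be any initial segment of it, and let $Q$ be the scouts' credit at the end of $J$. Then:*

*(a) $\Delta_J(x,r)\le B/2$ and $\Delta_J(x,\tilde x)\le B-Q$.*

*(b) If $B\ge B_S$, then $\Delta_J(x,u)\le2B-Q$ for every comparator $u$ with $S$ pieces.*

**Lemma 4** (Discovery). *Fix a comparator $u$ with $S$ pieces, and suppose $B<B_S$. Outside an event of probability $e^{-L}$, if the extended stage is good, then the rounds $J$ of the actual stage satisfy*
$$\Delta_J(x,u)=O\big(L^4(aT/B+\sqrt{aST})\big).$$

Thus a stage with a small budget ends before it accumulates much regret. A stage with a large budget earns enough to pay for its successor.

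### 5.2 Combined Guarantees

**Theorem 1** (Variant I). *Against an oblivious adversary, the following hold together with probability at least $1-\delta$.*

*(i) The run is $C$-safe.*

*(ii) For every $S$ and every comparator $u$ with $S$ pieces,*
$$\Delta_{[T]}(x,u)=\tilde O\big(d^3T/C+d^{3/2}\sqrt{ST}\big).$$

*(iii) For every sequence $u$ in $\mathcal K$, with path length $P(u)$,*
$$\Delta_{[T]}(x,u)=\tilde O\big(d^3T/C+d^{3/2}\sqrt T+d\,P(u)^{1/3}T^{2/3}\big).$$

*In particular,*
$$\mathrm{DReg}_T\le\min\Big\{\bar E_T+C,\ \ \tilde O\big(d^3T/C+d^{3/2}\sqrt T+d\,P_T^{1/3}T^{2/3}\big)\Big\}.$$

**Theorem 2** (Variant II). *Against an adaptive adversary, with probability at least $1-\delta$, the run is $C$-safe and every sequence $u$ with $P(u)\le P$ satisfies*
$$\Delta_{[T]}(x,u)=\tilde O\big(d^3T/C+d^{3/2}\sqrt T+d\,P^{1/3}T^{2/3}+d^{3/2}T\sqrt{P/C}\big).$$

Taking $\delta=1/(4T)$ gives the same bounds in expectation, up to an additive $1$.

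### 5.3 Matching Lower Bounds

Let $\mathcal K=[0,1]$ with exact feedback, and let $C\in[1,T]$ and $P,E\in[0,T]$. The learner may know all these parameters. Below, $c>0$ is an absolute constant.

**Theorem 3** (Oblivious frontier). *If a learner is $C$-consistent against oblivious adversaries, then some oblivious instance with $P_T\le P$ and $\bar E_T\le E$ gives*
$$\mathbb E\,\mathrm{DReg}_T\ge c\min\big\{E,\ T/C+\sqrt T+P^{1/3}T^{2/3}\big\}.$$

**Theorem 4** (Adaptive frontier). *If a learner is $C$-consistent against adaptive adversaries, then some adaptive adversary that always keeps $P_T\le P$ and $\bar E_T\le E$ gives*
$$\mathbb E\,\mathrm{DReg}_T\ge c\min\big\{E,\ T/C+\sqrt T+P^{1/3}T^{2/3}+T\sqrt{P/C}\big\}.$$

In fixed dimension, the upper and lower bounds therefore agree at every level of prediction error, up to logarithms and the additive budget $C$.

## 6 Conclusion

Under bandit feedback, staying within $C$ of an untrusted prediction adds $T/C$ to the optimal dynamic regret against an oblivious adversary. Against an adaptive adversary it adds $T/C+T\sqrt{P_T/C}$.

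The powers of $d$ are inherited from the static algorithm, and we do not show that they are optimal. We have not optimized logarithmic factors. Variant II needs a bound on the path length, whereas Variant I does not.

## References

- P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.
- S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
- A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.
- E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
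- A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. SODA, 2005.
- T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
- X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, A. Akhavan. Non-stationary bandit convex optimization: a comprehensive study. arXiv:2506.02980, 2025.
- T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. *JACM*, 2021.
- T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
- S. Wang, A. Barik, V. Y. F. Tan. Bandit convex optimization with gradient prediction adaptivity. arXiv:2605.22191, 2026.
- C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge. COLT, 2021.
- Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. ICML, 2016.
- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. Preprint, 2026 (cited from memory).
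- W. Zhang. Dynamic regret with untrusted decision predictions via heterogeneous expert aggregation.
- P. Zhao, G. Wang, L. Zhang, Z.-H. Zhou. Bandit convex optimization in non-stationary environments. *JMLR*, 2021.

## A Proofs of Lemmas

### A.1 Proof of Lemma 1

By a Chernoff bound, the probe has at most $2\pi n+L\le m$ trials, except with probability $e^{-L}$.

We check that the losses passed to its copy of $\mathcal A$ are allowed by Fact 1.

- If the probe is not an incumbent, its pending action affects nothing before its next trial. That trial's lifted loss therefore does not depend on the fresh randomness behind the action.
- An incumbent's pending action is also played in other rounds. However, its lifted losses depend only on the oblivious sequence $(f_t,\tilde x_t)$ and on the independent assignment of rounds. Its run is thus a prefix of a run against an oblivious adversary.

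For each $j\le m$, apply Fact 1 with zero losses after the $j$-th trial. A union bound shows that, except with probability $e^{-L}$, the copy's regret on every prefix is
$$O\big(d^{3/2}L^6\sqrt{\pi n}\big)\le s/8.$$
The reference and all rules are fixed actions in $\mathcal K^+$. Hence
$$\Gamma\ge-\frac s8,\qquad \Gamma\ge\sum_{\text{trials}}[f_t(r_t)-f_t(e_t)]-\frac s8. \tag{3}$$

Now consider a martingale with at most $n$ steps, increments bounded by $2$, and conditional variances at most $8\pi$. By Freedman's maximal inequality, its absolute value stays $O(\sqrt{\pi n\ell}+\ell)$, except with probability $2e^{-\ell}$. For $\ell=(d+1)L$ this bound is at most $s/8$, because $\pi n\ge1$.

For a controlled probe, apply this to $Z-\Gamma$, whose increments have conditional mean $\pi f_t(r_t)-\pi f_t(r_t)=0$. For every probe, apply it to
$$\sum_t(\mathbf 1\{t\text{ is a trial}\}-\pi)\,[f_t(r_t)-f_t(v_t)],$$
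where $v$ is the proposal sequence, the prediction sequence, or a point of a $(1/T)$-net of $\mathcal K$. The net has at most $(3T)^d\le e^{dL}$ points, so all these bounds hold with probability $1-O(e^{-L})$.

Replacing a constant rule by its nearest net point changes $\pi\Delta_J(r,e)$ by at most $1\le s/8$. Together with (3), these estimates give the lemma. ∎

### A.2 Proof of Lemma 2

If $s_I<a$, then the gain and credit are zero, and $\Delta_I(r,e)\le|I|\le a|I|/s_I$. So assume $s_I\ge a$, and write $n=|I|$.

A successful probe of stake $s$ has gain at least $3s$. Its successor has stake at most $2s$, and so has gain at least $-2s$ at all times. After the first success, the total gain is therefore at least the sum of the successful stakes, which is the credit. Before the first success, it is at least $-s_I$.

A score rises by at most $1$ per round, so a probe of stake $s$ always has $Z\le4s+1$. By Lemma 1, its life $J$ satisfies
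$$\Delta_J(r,e)\le\frac{Z+s}{\pi}\le\frac{7s}{\pi}=\frac{7an}{s}. \tag{4}$$
The lives of the probes partition $I$. Sum (4) over three groups:

- Stakes below $\bar s_n$ double each time, so these probes contribute at most $14an/s_I$.
- Each successful probe of stake $\bar s_n$ contributes at most $7an/\bar s_n=56L\bar s_n$, which is $56L$ times its credit.
- At most one probe of stake $\bar s_n$ does not succeed. It contributes at most $7an/s_I$.

This proves (2). ∎

### A.3 Proof of Lemma 3

**The stage is good.** The extended stage has $O(T)$ probes, so Lemma 1 holds for all of them with probability $1-O(Te^{-L})$.

There are at most $L$ dyadic lengths, so the sentinels' stakes sum to at most $L\beta$. For $b=\beta n/T$,
$$\mathbb E\min\{b/U,\beta\}=b\,(1+\ln(T/n))\le bL.$$
The scouts' stakes are thus independent variables in $[0,\beta]$ with total mean at most $L^2\beta$. By a Chernoff bound, their sum is at most $(2L^2+L)\beta$, except with probability $e^{-L}$. All stakes then sum to at most $4L^2\beta=B/2$.

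**Part (a).** Let $Q'$ be the sentinels' credit at the end of $J$. The learner departs from $r_t$ only in trials of chains, so Lemma 2 gives
$$\Delta_J(x,r)\le B/2-Q-Q'. \tag{5}$$
If there is no incumbent, then $r=\tilde x$ and (a) follows.

Otherwise apply (1) to the incumbent, whose proposal is $r_t$. On any initial segment $J'$ of an epoch, every rule $e$ satisfies
$$\Delta_{J'}(r,e)\le2\sqrt{an_B/2}\le w. \tag{6}$$
Let $k$ be the number of epochs meeting $J$. At most $T/n_B$ of them end by length, at most $Q'/w$ end by credit, and at most one is unfinished. Since $n_B\le T$,
$$kw\le\frac{2wT}{n_B}+Q'=6T\sqrt{a/n_B}+Q'\le B/2+Q'. \tag{7}$$
Combining (5), (6) with $e=\tilde x$, and (7) proves (a).

**Part (b).** Since $B\ge B_S\ge12\sqrt{aT}$, the stage has an incumbent. Since $B\le T$, we have $w=O(aT/B)$.

Intersect all epochs with $J$. If $u$ follows one rule throughout an epoch, then (6) applies. At most $S$ epochs remain. The pieces of $u$ cut them into at most $2S$ intervals, and these split into at most $4SL$ dyadic blocks.

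Each such block $I$ has $|I|\le n_B$, so
$$\frac{a|I|}{s_I^{\rm sent}}=\max\Big\{\frac{aT}{\beta},\ \sqrt{8La|I|}\Big\}=O(L^2aT/B).$$

The sentinels of the blocks inside one epoch earn credit at most $2w$ in total. Indeed, they earn less than $w$ before the epoch's last round. In that round at most one of their probes succeeds, and its stake is at most $\sqrt{an_B}\le w$.

Summing (2) over these blocks bounds the regret of $r$ against $u$ on the remaining epochs by $O(L^3SaT/B)$. This is at most $B$ when $B\ge B_S$ and $c_2$ is large. Hence $\Delta_J(r,u)\le kw+B$, and (5) and (7) give (b). ∎

### A.4 Proof of Lemma 4

Let $R=aT/B+\sqrt{aST}$ and $H=c_3L^4R$, for a large absolute constant $c_3$. Let $\nu$ be the first round of the extended stage with $\Delta_{[\tau,\nu]}(r,u)\ge H$.

We show that, if $\nu$ exists, the actual stage ends by round $\nu$. In either case this gives $\Delta_J(r,u)\le H+1$, and Lemma 3(a) finishes the proof.

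**Independence.** Scouts affect only the rounds assigned to scouts, and the assignment probabilities are fixed. The adversary is oblivious. So the reference sequence of the extended stage is independent of $(U_I)$. Condition on this sequence, which determines $\nu$.

Split $[\tau,\nu]$ into at most $2SL$ dyadic blocks, on each of which $u$ follows one rule. Put $G_I=\Delta_I(r,u)$, so that $\sum_IG_I\ge H$.

**Rich blocks.** Call $I$ *rich* if
$$G_I\ge\max\Big\{\frac{42a|I|}{\beta},\ \frac{42a|I|}{\bar s_{|I|}},\ \sqrt{aT/S}\Big\}.$$
By Cauchy–Schwarz, the other blocks contribute at most
$$\frac{42aT}{\beta}+42\sqrt{8La}\,\sqrt{2SLT}+2L\sqrt{aST}=O(L^2R).$$
The rich blocks therefore contribute at least $H/2$.

**Credit from rich blocks.** For a rich block define
$$p_I=\min\Big\{1,\frac{\beta G_I}{42aT}\Big\},\qquad h_I=\min\Big\{1,\frac{G_I}{672LB}\Big\}.$$
If $U_I\le p_I$, then $s_I^{\rm scout}\ge42a|I|/G_I$. In a good stage, (2) then shows that this scout earns credit at least $G_I/(112L)\ge6Bh_I$. So a good stage ends by round $\nu$ whenever
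$$X:=\sum_{I\text{ rich}}h_I\,\mathbf 1\{U_I\le p_I\}\ge1.$$

If $p_I=h_I=1$ for some rich block, then $X\ge1$ surely. Otherwise each product $p_Ih_I$ equals one of
$$\frac{G_I}{672LB},\qquad \frac{G_IB}{336L^2aT},\qquad \frac{G_I^2}{336\cdot672\,L^3aT}.$$
Each of these is $\Omega(G_I/(L^3R))$. For the first use $B<B_S$, for the second use $aT/B\le R$, and for the third use $G_I\ge\sqrt{aT/S}$.

Thus $\mathbb EX\ge8L$ when $c_3$ is large. The summands of $X$ are independent and lie in $[0,1]$, so a Chernoff bound gives $\Pr(X<1)\le e^{-L}$. ∎

## B Proofs of Theorems

### B.1 Proof of Theorem 1

For each $S\in[T]$, fix a comparator with $S$ pieces and least total loss. It exists by compactness, and it is deterministic because the adversary is oblivious. It suffices to prove (ii) for these comparators.

Write $B^{(1)},B^{(2)},\dots$ for the budgets. Since $B^{(1)}\ge1$, at most $L$ of them are at most $T$. With probability $1-O(LTe^{-L})\ge1-\delta$, all these stages are good and satisfy the conclusion of Lemma 4 for all the chosen comparators. Work on this event.

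**(i)** By Lemma 3(a), a completed stage of budget $B$ has $\Delta(x,\tilde x)\le-5B$. Losses lie in $[0,1]$, so $5B\le T$. Hence no budget ever exceeds $T$. At any time $t$ in stage $k$,
$$\Delta_{[t]}(x,\tilde x)\le B^{(k)}-5\sum_{i<k}B^{(i)}\le B^{(1)}\le C.$$

**(ii)** By Lemma 4, the stages with $B<B_S$ contribute
$$O\big(L^4aT/B^{(1)}+L^5\sqrt{aST}\big)=O\big(L^5(aT/C+\sqrt{aST})\big).$$

Since $B^{(1)}<B_S$, the first remaining stage has budget below $2B_S$. By Lemma 3(b), each completed remaining stage has regret at most $-4B$, and the last has regret at most $2B$. Budgets double, so these stages contribute at most $4B_S$ in total.

**(iii)** Split $[T]$ into $S$ intervals of length at most $\lceil T/S\rceil$, and freeze $u$ at the first round of each. By the Lipschitz property, this raises its loss by at most $P(u)T/S$. Apply (ii) with
$$S=\max\big\{1,\ \lceil(P(u)^2T/a)^{1/3}\rceil\big\}.$$
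Both $P(u)T/S$ and $\sqrt{aST}$ are then at most $\sqrt{aT}+(aP(u))^{1/3}T^{2/3}$. ∎

### B.2 Proof of Theorem 2

There are at most $T$ probes, so Lemma 1 holds for all of them with probability at least $1-\delta$. Let $s_0=C/\lceil T/n\rceil\ge Cn/(2T)$.

**Safety.** Each probe loses at most the current value of $s$ relative to the predictions. This includes the probe of rate $1$, which loses at most $\sqrt{an}/2\le s$ by (1).

A success at stake $s$ gains at least $3s$, which covers the next probe. So within a block the learner is never more than $s_0$ behind the predictions. Summing over blocks proves $C$-safety.

**Regret.** Fix a block and a point of $\mathcal K$. By the argument for (4), the controlled probes cover rounds on which the predictions have regret at most $14an/s_0$. On those rounds the learner is at most $\sqrt{an}$ behind the predictions, since controlled probes run only if $s_0<\sqrt{an/2}$.

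By (1), the probe of rate $1$ has regret at most $\sqrt{an}/2$. If $s_0<a$, the whole block costs at most $n\le an/s_0$.

Each block therefore has regret $O(aT/C+\sqrt{an})$ against all fixed points simultaneously. Freezing $u$ on each block gives
$$\Delta_{[T]}(x,u)=O\Big(\frac{aT^2}{Cn}+T\sqrt{a/n}\Big)+nP.$$
Substituting $n$, and using $P\le P^{1/3}T^{2/3}$, proves the theorem. ∎

### B.3 Proof of Theorem 3

We may assume $E>0$. Throughout, $\tilde x_t=0$.

**A family of losses.** Let $\sigma(z)=1/(1+e^{-z})$. Then $0<\sigma'\le1/4$ and $|\sigma''|\le\sigma'$. A *logistic* random variable has distribution function $\sigma$.

Fix $0<\rho\le1/160$, and write $m=\min\{x,\rho\}$ and $m_t=\min\{x_t,\rho\}$. For a smooth $q:[0,\rho]\to\mathbb R$ with $|q'|\le7$ and $|q''|\le16$, define
$$F_q(x)=\tfrac14\,\sigma\big(q(m)+40m^2\big)+\tfrac12(x-\rho)_+ .$$

The function $\varphi=q+40m^2$ satisfies $|\varphi'|\le7.5$ and $\varphi''\ge64$. Hence
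$$(\sigma\circ\varphi)''\ge\sigma'(\varphi)\,\big(\varphi''-(\varphi')^2\big)\ge0.$$
On $[0,\rho]$ the slope of $F_q$ has absolute value at most $7.5/16<1/2$. So $F_q$ satisfies Assumption 2.

If $q'\ge1/2$, the minimizer is $x^*=0$. If $q'\equiv-1$, the minimizer is $x^*=\rho$. In both cases $|\varphi'|\ge1/2$.

Suppose also that $q(0)$ is logistic. Then $\mathbb E\sigma'(q(0))=1/6$, and so $\mathbb E\sigma'(\varphi(m))\ge e^{-7.5\rho}/6\ge1/7$. For every fixed $x$ it follows that
$$\mathbb E[F_q(x)-F_q(x^*)]\ge|m-x^*|/56. \tag{8}$$

Now take $f_t=F_{q_t}$ with $q_t(m)=\xi_t+\theta_tm$. Here the $\xi_t$ are independent logistic variables and $\theta_t\in\{-1,7\}$. Then $\bar E_T\le\rho T$.

Given $x_t$, observing $f_t(x_t)$ is equivalent to observing $\xi_t+\theta_tm_t$. Since $(\ln\sigma')''\ge-1/2$, the KL divergence between the two possible laws of this observation is at most $(8m_t)^2/4=16m_t^2$.

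All the adversary's randomness can be drawn in advance. Consistency therefore applies to these random instances. Also, a lower bound on their average regret holds for some fixed realization.

**The terms $\sqrt T$ and $P^{1/3}T^{2/3}$.** We use a block construction in the style of Besbes et al. (2015). Let
$$\rho=\tfrac1{160}\min\big\{E/T,\ \max\{T^{-1/2},(P/T)^{1/3}\}\big\},\qquad n=\lceil1/(32\rho^2)\rceil.$$
Draw $\theta$ uniformly and independently for each block of $n$ rounds. Either $n\ge T$ and $P_T=0$, or $P_T\le32\rho^3T\le P$.

Before any round, the two values of the current $\theta$ give transcript laws at KL divergence at most $16(n-1)\rho^2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence
$$\mathbb E_{-1}[\rho-m_t]+\mathbb E_7[m_t]\ge\rho/2.$$
By (8), the expected regret is at least $\rho T/224$, which is $\Omega(\min\{E,\sqrt T+P^{1/3}T^{2/3}\})$.

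**The term $T/C$.** Let $\rho=\min\{1/C,E/T\}/1792$, and compare $\theta_t\equiv7$ with $\theta_t\equiv-1$. Both instances have $P_T=0$.

In the first, the predictions are perfect. Consistency and (8) give $\mathbb E_7\sum_tm_t\le56C$. The KL divergence from the first transcript law to the second is thus at most $16\rho\cdot56C\le1/2$. Consequently
$$\mathbb E_{-1}\sum_tm_t\le56C+\rho T/2 .$$
By (8), the regret in the second instance is at least $\rho T/112-C$.

If $\rho T\ge224C$, this is $\Omega(\min\{E,T/C\})$. Otherwise $(\rho T)^2\le224C\cdot T/(1792C)\le T$. Then $\min\{E,T/C\}=O(\min\{E,\sqrt T\})$, and the block construction already gives the required bound. ∎

### B.4 Proof of Theorem 4

By Theorem 3, it remains to prove the bound $\Omega(\min\{E,T\sqrt{P/C}\})$ for $P,E>0$. We use the losses of B.3, with $\tilde x_t=0$ and
$$\rho=\tfrac1{160}\min\{E/T,\sqrt{P/C}\}.$$
We regard the learner's random seed as part of the transcript.

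**An adversary with wrong predictions.** This adversary uses $q_t(m)=\xi_t+\theta_tm$, with $\theta_1$ uniform on $\{-1,7\}$. It tracks the posterior probability $p_t$ that $\theta_t=-1$, given the transcript before round $t$.

Let $p_t'$ be the posterior after the round's observation. If $p_t'\in[1/4,3/4]$, the adversary keeps $\theta$, so $p_{t+1}=p_t'$. Otherwise it redraws $\theta$ uniformly, so $p_{t+1}=1/2$. Let $N$ be the number of redraws. Then $P_T\le\rho N$.

Since $p_t\in[1/4,3/4]$, inequality (8) shows that every round has conditional expected regret at least
$$\frac{p_t(\rho-m_t)+(1-p_t)m_t}{56}\ge\frac{\rho}{224}. \tag{9}$$

Because $|(\ln\sigma')'|\le1$, an observation changes the posterior log-odds by at most $8m_t$. Hence $|p_t'-p_t|\le2m_t$. The change $p_t'-p_t$ has conditional mean zero, so it raises $(p-1/2)^2$ by at most $4m_t^2$ in conditional expectation. Each redraw lowers that nonnegative quantity by at least $1/16$. Therefore
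$$\mathbb EN\le64\rho\ \mathbb E\sum_tm_t. \tag{10}$$

**An indistinguishable adversary with perfect predictions.** A second adversary computes the same function $p_t$ of the transcript. It draws $W_t$ uniformly from $(0,1)$ and plays $F_{q_t}$, where $q_t(m)$ is the unique solution $q$ of
$$p_t\,\sigma(q+m)+(1-p_t)\,\sigma(q-7m)=W_t. \tag{11}$$

As a function of $q$, the left side is the conditional distribution function of $\xi_t+\theta_tm$ under the first adversary. So, for every action, the observation has the same conditional law under both adversaries. By induction, the whole transcript has the same law.

We check that these losses are admissible and are minimized at $0$. Differentiating (11) in $m$ gives $q_t'=7-8\omega$, where
$$\frac{\omega}{1-\omega}=\frac{p_t}{1-p_t}\cdot\frac{\sigma'(q_t+m)}{\sigma'(q_t-7m)}\le3e^{8\rho}\le4 .$$
Thus $3/5\le q_t'\le7$.

The derivative of the log-odds of $\omega$ has absolute value at most $|q_t'+1|+|q_t'-7|=8$. Hence $|\omega'|\le2$ and $|q_t''|\le16$. Finally, $q_t(0)=\sigma^{-1}(W_t)$ is logistic.

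So the second adversary's predictions are perfect, and (8) applies to it. Consistency gives $\mathbb E\sum_tm_t\le56C$. The transcript laws agree, so the same bound holds under the first adversary. By (10),
$$\mathbb EN\le3584\rho C.$$

**Enforcing the path length.** Modify the first adversary so that it freezes $\theta$ forever rather than make more than $P/\rho$ redraws. Then $P_T\le P$ and $\bar E_T\le\rho T\le E$ always hold.

By Markov's inequality, it freezes with probability at most $3584\rho^2C/P\le1/2$. Whether it has frozen is determined by the transcript, and (9) holds in every round before it freezes. Hence $\mathbb E\,\mathrm{DReg}_T\ge\rho T/448$. ∎
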